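# Policy Gradient Method for LQG Control via Short Input–Output Histories: Spurious Valleys and Their Removal by One Spare Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic controller can be parameterized by a static gain acting on the *input–output history* (IOH) of length $L$. For a plant with $n_x$ states and $n_u$ inputs, the optimal linear quadratic Gaussian (LQG) controller typically has such a representation as soon as $n_uL\ge n_x$. Sadamoto and Tanaka asked whether the LQG cost is then a benign function of the gain. We answer this question for connectedness of sublevel sets, up to one input channel. First, if $n_u\ge2$ and $n_uL\le n_x$, the cost can have a *spurious valley* even though the optimal controller is representable. Their policy gradient method (PGM) cannot leave this valley, however small its relaxation parameter $\epsilon$ is, and the cost there can exceed the optimum by an arbitrary factor. For $L=1$ this failure occurs for almost every plant with equally many states, inputs and outputs. Second, if $(n_u-1)L\ge n_x$, then for every plant all strict sublevel sets are connected, and every suboptimal stabilizing gain is the start of a path along which the cost strictly decreases to the LQG optimum. Consequently, when $n_uL\ge n_x$, one fictitious input that never reaches the plant removes all spurious valleys.

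## 1. Introduction

Direct policy search for LQG control is difficult in state-space coordinates, where the cost is not coercive and has suboptimal stationary points [3]. Sadamoto and Tanaka [1] instead optimize a gain acting on the last $L$ inputs and outputs. They show that these gains contain an optimal controller if the plant and the minimal LQG controller are $L$-step observable. They then make the cost coercive by adding noise of covariance $\epsilon I$, and prove that a PGM approaches stationarity. In their experiments, which use a single-input plant, the method reaches the global optimum whenever that optimum is representable. They leave open whether the cost has a benign property, such as gradient dominance, that would explain this.

With several inputs, the condition of [1] allows short histories. A gain of length $L$ represents a controller of order $n_uL$, so $L$ can be as small as $n_x/n_u$. This needs $n_u$ times fewer parameters than $L=n_x$. However, some controllers of order $n_uL$ are then not representable. They form a hypersurface that lies at infinity in the space of gains, and a local search cannot cross it. We determine when this hypersurface blocks the way to the optimum. Our contributions are as follows.

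First, we show that the condition of [1] does not give a benign cost. For $n_uL=n_x$ and $n_u\ge2$, we construct a sign that is conserved below the best reduced-order cost. Gains of the wrong sign are bounded away from optimality (Theorem 1). Such gains exist for an open set of plants for every $L$, and for almost every plant with $n_x=n_u=n_y$ (Theorem 2). Started from them, the PGM of [1] fails, and its limiting gradient is not $\mathcal O(\epsilon)$ with a constant independent of $\epsilon$ (Corollary 1).

Second, we prove that one spare input removes every such obstruction, for every plant (Theorem 3). For $n_u\ge2$, the two results combine to

$$
n_u\le \frac{n_x}{L}\ \Rightarrow\ \text{some plants have spurious valleys},\qquad
n_u\ge \frac{n_x}{L}+1\ \Rightarrow\ \text{no plant has one}.
$$

This decides every $n_u$ when $L$ divides $n_x$, and all but at most one value otherwise. The proof slides a controller along the hypersurface to its own mirror image without leaving a sublevel set. This identifies the two sides of the hypersurface. The positive result concerns the landscape. We do not prove that the unperturbed PGM follows one of the descending paths.

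### Related Works

PGMs converge globally for state-feedback LQR [2]. For full-order output feedback, the stabilizing set and its sublevel sets have at most two components, which are related by a change of coordinates [3, 4]. Minimal stationary points are optimal [3], and Zheng and Tang [5] recently proved, in continuous time, that all local minima are optimal. We use discrete-time versions of these facts and include proofs. They do not decide our question, because our valleys contain no stationary point and are not valleys in state-space coordinates.

IOH gains were introduced for LQG control in [6], and global convergence is known for noise-free systems [7]. Fallah, Toso and Anderson [8] prove convergence up to a truncation error that decays with $L$. They restrict the gain to a subspace determined by the Kalman filter. We treat unrestricted gains and the exact cost.

Local minima over polynomial regulators were studied for single-loop systems by Trulsson [9]. Multivariable systems have no global continuous canonical form [10], and identification algorithms switch between overlapping forms for this reason [11]. We are not aware of an earlier result on when the boundary of one such form disconnects sublevel sets of a control cost. The notion of a spurious valley is taken from [12].

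### Notation

As in [1], $\mathcal O_L(A,C):=[C^\top,\dots,(CA^{L-1})^\top]^\top$ and $\mathcal R_L(A,B):=[A^{L-1}B,\dots,B]$. A pair is $L$-step observable if $\mathcal O_L$ has full column rank. The unit delay is $\lambda$.

We use standard facts on semialgebraic sets [13]: dimension counting, curve selection and Hardt's theorem. The last states that a continuous real semialgebraic function is a trivial fibration over each interval in the complement of a finite set of values. We also use that a connected manifold stays path-connected after removal of a closed semialgebraic subset of codimension at least two.

## 2. LQG Problem

Consider the plant

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{1}
$$

with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. The noises are independent, white and Gaussian, with covariances $V_w\ge0$ and $V_v>0$. A controller $\mathsf K=(G,H,F)$ is

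$$
\xi(t+1)=G\xi(t)+Hy(t),\qquad u(t)=F\xi(t). \tag{2}
$$

If it is internally stabilizing, its cost $J(\mathsf K)$ is the steady-state value of $\mathbb E[y^\top Qy+u^\top Ru]$, where $Q,R>0$.

**Assumption 1.** The pairs $(A,B)$ and $(A,V_w^{1/2})$ are stabilizable, and $(A,C)$ is detectable.

This assumption is in force throughout. Let $P_\star$ and $S$ be the stabilizing solutions of the control and filter Riccati equations, with gains $F_\star$ and $H_\star$. They depend analytically on the data. The LQG controller is

$$
\mathsf K_{\rm LQG}=(A+BF_\star-H_\star C,\ H_\star,\ F_\star).
$$

Let $\hat x$ be the Kalman prediction. The innovation $\nu=y-C\hat x$ is white with covariance $\bar V=CSC^\top+V_v$. Put $\bar R=R+B^\top P_\star B$, $W=H_\star\bar VH_\star^\top$ and $s=u-F_\star\hat x$. Completion of squares gives, for every stabilizing controller,

$$
J(\mathsf K)=J_\star+\mathbb E[s^\top\bar Rs],\qquad J_\star={\rm tr}(P_\star W)+{\rm tr}(Q\bar V). \tag{3}
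$$

For $c\le\infty$, let $\mathcal S_c^k$ be the open set of stabilizing controllers of order $k$ with cost below $c$. A similarity acts by $T\cdot\mathsf K:=(T^{-1}GT,T^{-1}H,FT)$. We write $\mathsf K\oplus G_2$ for $\mathsf K$ with additional states that have state matrix $G_2$ and no input or output.

## 3. Preliminary

### 3.1. IOH Representation of the Controller

An IOH gain $K=[K^u_L,\dots,K^u_1,K^y_L,\dots,K^y_1]$ defines the law

$$
u(t)=Kz(t)=\sum_{i=1}^L\big(K_i^uu(t-i)+K_i^yy(t-i)\big). \tag{4}
$$

Its realization $\mathsf K_K$ in [1] has order $q:=n_uL$ and reads

$$
\xi_j(t+1)=\xi_{j-1}(t)+K^u_{L-j+1}\xi_L(t)+K^y_{L-j+1}y(t),\qquad u=\xi_L, \tag{5}
$$

for $j=1,\dots,L$, with $\xi_0=0$. Let $\mathbb K$ be the set of gains whose realization is stabilizing. Put $J(K):=J(\mathsf K_K)$ and $\mathbb K_{<c}:=\{K\in\mathbb K: J(K)<c\}$.

For a controller of order $q$, define

$$
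\tau(\mathsf K):=\det\mathcal O_L(G,F).
$$

Then $\tau(T\cdot\mathsf K)=\tau(\mathsf K)\det T$. We call $\mathsf K$ *singular* if $\tau(\mathsf K)=0$. Its *corank* is that of $\mathcal O_L(G,F)$.

**Lemma 1.** The controller $\mathsf K_K$ is nonsingular. Every nonsingular $\mathsf K$ is similar to $\mathsf K_K$ for exactly one gain $K=\kappa(\mathsf K)$, and $\kappa$ is smooth.

*Proof.* See Appendix A.

**Definition 1.** A *spurious valley* is a connected component of some $\mathbb K_{<c}$ on which the infimum of $J$ exceeds $\inf_{\mathbb K}J$.

### 3.2. Relaxed Cost and PGM

For an $L$-step observable plant, [1] writes the closed loop in terms of the history $h$ of inputs, outputs and noises. There $y=\Psi h+v$ and $z=\Gamma h$. The state matrix is

$$
\Theta_K=\Theta_0+\Pi_y\Psi+\Pi_uK\Gamma,
$$

where $\Theta_0$ is a nilpotent shift and $\Pi_y,\Pi_u$ insert the newest samples. Adding noise of covariance $\epsilon I$ to $h$ gives the cost

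$$
J^\epsilon(K)=J(K)+\epsilon\gamma_K,\qquad \gamma_K={\rm tr}\,\Phi_K, \tag{6}
$$

where $\Phi_K=\Theta_K^\top\Phi_K\Theta_K+\Psi^\top Q\Psi+\Gamma^\top K^\top RK\Gamma$. The PGM of [1] is

$$
K_{i+1}=K_i-\alpha\nabla J^\epsilon(K_i). \tag{7}
$$

Here $0<\alpha<2/\beta_\epsilon$, and $\beta_\epsilon$ bounds $\|\nabla^2J^\epsilon\|$ on $\{J^\epsilon\le J^\epsilon(K_0)\}$. Whenever we use (6), we assume as in [1] that the plant is $L$-step observable and some $\Theta_K$ is Schur stable.

**Lemma 2.** The matrix $\Theta_K$ is Schur stable exactly when $K\in\mathbb K$. The function $\gamma_K$ is rational and positive, satisfies $\gamma_K\ge\sigma_{\min}(R)\|K\|_F^2$, and has compact sublevel sets in $\mathbb K$.

*Proof.* See Appendix B.

In particular, the no-bifurcation assumption of [1] is not needed. Our results on (6) use only the listed properties of $\gamma_K$.

### 3.3. Certificates and Reflections

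The closed-loop matrices are

$$
\mathcal A=\begin{bmatrix}A&BF\\HC&G\end{bmatrix},\quad
\mathcal B={\rm diag}(V_w^{1/2},HV_v^{1/2}),\quad
\mathcal C={\rm diag}(Q^{1/2}C,R^{1/2}F).
$$

A controller belongs to $\mathcal S_c^k$ if and only if it has a *$c$-certificate*, that is, a matrix $P>0$ with

$$
\mathcal A^\top P\mathcal A+\mathcal C^\top\mathcal C<P,\qquad {\rm tr}(\mathcal B^\top P\mathcal B)+{\rm tr}(QV_v)<c. \tag{8}
$$

We partition $P$ according to $(x,\xi)$.

**Lemma 3.**

a) Let $P$ be a $c$-certificate of $\mathsf K\in\mathcal S_c^k$, and let $\mathcal W$ be a subspace of $\ker P_{12}$. Let $T$ equal $-I$ on $\mathcal W$ and $I$ on its $P_{22}$-orthogonal complement. Then the segment from $\mathsf K$ to $T\cdot\mathsf K$ lies in $\mathcal S_c^k$. Its midpoint is similar to $\mathsf K_1\oplus G_2$ for some $\mathsf K_1\in\mathcal S_c^{k-\dim\mathcal W}$.

b) There is a path-connected set $\mathcal N_c\subset\mathcal S_c^{n_x}$ such that every member of $\mathcal S_c^{n_x}$ is similar to a member of $\mathcal N_c$.

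c) The set $\mathcal S_c^k$ is path-connected for $k>n_x$.

*Proof.* See Appendix C. Parts b) and c) follow [3, 4] and use the change of variables of [14].

**Lemma 4.**

a) Let a sequence of problem data converge to data satisfying Assumption 1. Let $\mathsf K_i$ stabilize the $i$-th problem, with optimality gaps tending to zero. Then each Markov parameter of $\mathsf K_i$ converges to that of the limiting LQG controller.

b) Let $q\ge n_x$. If $\nabla J(K)=0$ and $\mathsf K_K$ is controllable, then $J(K)=J_\star$.

c) Let $q\ge n_x$. Every local minimizer of $J$ on $\mathbb K$ has cost $J_\star$.

*Proof.* See Appendix D. Parts b) and c) adapt [3] and [5], respectively.

### 3.4. Singular Controllers

Pairs $(G,F)$ of order $q$ form a space of dimension $N:=q^2+n_uq$. For a polynomial row vector $a=\sum_{k=0}^ea_k\mathsf z^k$ of degree $e$, with $a_k\in\mathbb R^{1\times n_u}$, put $r_j:=\sum_{k\ge j}a_kFG^{k-j}$. Equivalently,

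$$
r_{e+1}=0,\qquad r_j=r_{j+1}G+a_jF\quad(0\le j\le e). \tag{9}
$$

We call $a$ a *relation* if $r_0=0$. The relations of degree below $L$ are the left kernel of $\mathcal O_L(G,F)$. We call a relation *regular* if its *rows* $[r_{j+1},a_j]$, $0\le j\le e$, are linearly independent.

For fixed $a$, the differential of $r_0$ with respect to $(G,F)$ is

$$
dr_0=\sum_{j=0}^e(r_{j+1}\,dG+a_j\,dF)\,G^j. \tag{10}
$$

Let $\mathcal Z$ be the set of triples $(G,F,a)$ such that $a$ is a relation of degree below $L$ and (10) is onto. It is a manifold of dimension $N+q-q=N$. It contains every triple with a regular relation of degree below $L$, since the brackets in (10) can then be chosen freely.

**Lemma 5.** Let $n_u\ge2$.

a) At a pair of corank one, the nonzero relations of degree below $L$ are regular, and $d\tau\ne0$.

b) For $d\ge2$, the pairs of corank $d$ form a set of dimension at most $N-d-1$. If $n_u\ge3$, its dimension is at most $N-d-2$.

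c) The pairs of corank one are dense among the singular pairs.

*Proof.* See Appendix E.

## 4. Landscape of the IOH-Based LQG Problem

### 4.1. Spurious Valleys for Short Histories

Suppose $q=n_x$. Let $J_{\rm sing}$ be the infimum of the cost over singular stabilizing controllers of order $n_x$. Let $J_{\rm red}$ be the infimum over stabilizing controllers of order $n_x-1$. An empty infimum is $\infty$. Appending a decoupled state shows that $J_\star\le J_{\rm sing}\le J_{\rm red}$.

**Theorem 1.** Let $n_u\ge2$ and $n_uL=n_x$. Suppose that $\mathsf K_{\rm LQG}$ is minimal and $L$-step observable, and that

$$
J_{\rm sing}<J_{\rm red}. \tag{11}
$$

Then there is a nonempty open set $\mathbb V$, which is a union of components of $\mathbb K_{<J_{\rm red}}$, such that

$$
\inf_{\mathbb V}J=J_{\rm sing}>J_\star=\min_{\mathbb K}J.
$$

The set $\mathbb V$ contains no stationary point of $J$.

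*Proof.* See Appendix F.

The quantity that separates $\mathbb V$ from the optimum is the sign of $\tau\det P_{12}$. The next theorem shows that (11) is not exceptional.

**Theorem 2.** Let $n_u\ge2$.

a) If $n_x=n_u=n_y$ and $L=1$, the hypotheses of Theorem 1 hold for almost every $(A,B,C,V_w,V_v,Q,R)$.

b) For every $L\ge1$, they hold on a nonempty open set of data with $n_x=n_uL$ and $n_y=n_u$.

c) For every $n_x>n_uL$, some plant with $n_x$ states has a spurious valley.

In each case the plant and the minimal LQG controller can be taken $L$-step observable, as in [1, Theorem 1].

*Proof.* See Appendix G.

### 4.2. Absence of Spurious Valleys with One Spare Input

We now state the main result. It needs no genericity, minimality or $L$-step observability.

**Theorem 3.** Suppose that

$$
(n_u-1)L\ge n_x\qquad\text{or}\qquad L\ge n_x. \tag{12}
$$

a) For every $c\in(J_\star,\infty]$, the set $\mathbb K_{<c}$ is nonempty and path-connected. In particular, there is no spurious valley.

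b) From every $K_0\in\mathbb K$ with $J(K_0)>J_\star$, there is a continuous path in $\mathbb K$ along which $J$ strictly decreases and tends to $J_\star$. If an optimal gain exists, the path can be chosen to end at one.

*Proof.* See Appendix H.

The first condition in (12) comes from a count. A reflection along a vector $b\in\mathbb R^q$ preserves a certificate under $n_x$ linear conditions on $b$. It preserves the equations (9) under $L-1$ further conditions. A nonzero $b$ therefore exists when $n_uL\ge n_x+L$.

**Remark 1.** For $2\le n_u\le n_x$, let $L_\star$ be the least length from which on no plant has a spurious valley. Theorems 2 and 3 give

$$
\lfloor n_x/n_u\rfloor+1\ \le\ L_\star\ \le\ \lceil n_x/(n_u-1)\rceil .
$$

The bounds coincide, for example, when $n_u$ divides $n_x$ and $n_x\le n_u(n_u-1)$.

### 4.3. Consequences for the PGM

**Corollary 1.** Under the hypotheses of Theorem 1, let $K_0\in\mathbb V$. For all sufficiently small $\epsilon>0$ and every admissible step size, the iterates (7) satisfy $J(K_i)\ge J_{\rm sing}>J_\star$ for all $i$. Moreover,

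$$
\lim_{\epsilon\to0}\ \frac1\epsilon\,\liminf_{i\to\infty}\|\nabla J(K_i)\|_F=\infty. \tag{13}
$$

*Proof.* See Appendix I.

In [1], the constant in the $\mathcal O(\epsilon)$ bound is a maximum over a sublevel set of $J^\epsilon$, and this set grows as $\epsilon$ decreases. By (13), the dependence on $\epsilon$ cannot be removed in general.

**Corollary 2.** Under (12), for every finite $c>J_\star$ the set $\{J^\epsilon\le c\}$ is nonempty and path-connected for all sufficiently small $\epsilon$.

*Proof.* See Appendix J.

Fix $c$ and $\eta>0$, and apply Corollary 2 to finitely many levels spaced by $\eta$. For small $\epsilon$, every gain with $J^\epsilon\le c$ is then joined to an $\eta$-optimal gain by a path on which $J^\epsilon$ rises by at most $\eta$. Thus the barriers around suboptimal local minima of the relaxed cost vanish with $\epsilon$. The barrier in Corollary 1 stays at the level $J_{\rm red}$.

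**Corollary 3.** Let $n_uL\ge n_x$. Append a zero column to $B$, give the new input any positive weight, and record it in the history like the other inputs. The enlarged problem has the same optimal cost, and the conclusions of Theorem 3 hold for it.

*Proof.* The new input does not affect the plant, and its optimal value is zero. The enlarged problem has $n_u+1$ inputs, so it satisfies (12). ∎

## 5. Numerical Example

The following example can be solved in closed form. Let $L=1$, $\rho>0$ and

$$
A=\rho\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=C=Q=R=V_w=V_v=I_2 .
$$

Then $P_\star=S=pI$, where $p>0$ solves $p^2-\rho^2p-1=0$. Also $W=p(p-1)I$ and $A-H_\star C=A/(1+p)$. The last matrix has no real eigenvector, so Step 1 of Appendix G gives (11).

A singular controller uses at most one input direction, and all directions are equivalent by symmetry. For the first coordinate direction, the Riccati solution is ${\rm diag}(p_1,p_2)$ with

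$$
p_1=1+\rho^2p_2,\qquad p_2=1+\rho^2p_1/(1+p_1).
$$

Hence (3) gives

$$
J_\star=2(1+p)+2p^2(p-1),\qquad J_{\rm sing}=2(1+p)+(p_1+p_2)\,p(p-1).
$$

| $\rho$ | $J_\star$ | $J_{\rm sing}$ | ratio |
|---|---|---|---|
| 1 | 8.47 | 9.70 | 1.14 |
| 2 | 126.6 | 354.0 | 2.80 |
| 3 | 1366 | 7409 | 5.42 |

As $\rho\to\infty$, we have $p\sim\rho^2$ and $p_1\sim\rho^4$, so the ratio grows like $\rho^2/2$. From an open set of initial gains, the PGM with small $\epsilon$ therefore misses the optimum by an arbitrarily large factor. By Theorem 3, the valley disappears if we add one fictitious input or take $L=2$.

## 6. Conclusion

A history that is long enough to represent the LQG controller can be too short for a local search to find it. With two or more inputs, spurious valleys occur when $n_uL\le n_x$, and never when $(n_u-1)L\ge n_x$. Two questions remain open. One is the range $n_x<n_uL<n_x+L$. The other is whether a perturbed PGM reaches the optimum at a useful rate when $n_x/(n_u-1)\le L<n_x$.

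## Appendix A. Proof of Lemma 1

Given $(G,F)$ and matrices $K_i^u$, define $T_L=F$ and $T_{j-1}=T_jG-K^u_{L-j+1}F$. The matrix $T$ with block rows $T_1,\dots,T_L$ arises from $\mathcal O_L(G,F)$ by invertible row operations. Moreover,

$$
T_0=FG^L-[K_L^u,\dots,K_1^u]\,\mathcal O_L(G,F).
$$

By (5), a matrix maps the state of $\mathsf K$ to that of $\mathsf K_K$ by similarity exactly when it is this $T$, it is invertible, $T_0=0$, and $K^y_{L-j+1}=T_jH$. Taking $\mathsf K=\mathsf K_K$ gives $T=I$, so $\tau(\mathsf K_K)\ne0$. If $\tau(\mathsf K)\ne0$, the equation $T_0=0$ determines the $K^u_i$ uniquely and smoothly, and they determine the $K^y_i$. ∎

## Appendix B. Proof of Lemma 2

The histories of noise-free plant trajectories form a subspace that is invariant under every $\Theta_K$ and contains ${\rm im}\,\Pi_u$. The map induced on the quotient is independent of $K$, so it is Schur stable by assumption. This is automatic if $n_yL=n_x$, because the quotient is then the nilpotent noise history.

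On the subspace, $\Theta_K$ generates the noise-free closed-loop trajectories, and it generates all of them from time $L$ on. Both the plant and $\mathsf K_K$ are $L$-step observable. Hence these histories decay exactly when $K\in\mathbb K$.

The Lyapunov equation shows that $\gamma_K$ is rational and that

$$
\gamma_K\ge{\rm tr}(\Psi^\top Q\Psi)+\sigma_{\min}(R)\|K\|_F^2,
$$

where $\Psi\ne0$. If $\gamma_{K_i}$ is bounded, a subsequence of $(K_i,\Phi_{K_i})$ converges to some $(K,\Phi)$. The limit $\Phi\ge0$ solves the Lyapunov equation for $K$. Since $\Theta_0$ is nilpotent, $\Theta_K$ is detectable from $(\Psi h,K\Gamma h)$. Thus $\Theta_K$ is Schur stable and $\Phi=\Phi_K$, which proves compactness. ∎

## Appendix C. Proof of Lemma 3

a) We have $P_{12}T=P_{12}$ and $T^\top P_{22}T=P_{22}$, so $P$ also certifies $T\cdot\mathsf K$. For fixed $P$, the conditions (8) are convex in $(G,H,F)$. Hence $P$ certifies the whole segment. The midpoint is $\frac12(G+TGT,\ H+TH,\ F+FT)$. In a basis of eigenvectors of $T$, its states in $\mathcal W$ are decoupled. Deleting them preserves stability and cost.

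b) Let $\mathcal N_c$ consist of the controllers with a $c$-certificate of the form

$$
P=\begin{bmatrix}Y&-Z\\-Z&Z\end{bmatrix}.
$$

Any certificate can be perturbed so that $P_{12}$ is invertible. The similarity $-P_{22}^{-1}P_{21}$ then brings it to this form.

Put $X=(Y-Z)^{-1}$, $\hat F=FX$, $\hat H=-ZH$, $\hat G=\big(Y(A+BF)-Z(HC+G)\big)X$ and $\Pi=\begin{bmatrix}X&I\\X&0\end{bmatrix}$. Direct multiplication gives

$$
M:=\Pi^\top P\Pi=\begin{bmatrix}X&I\\I&Y\end{bmatrix},\qquad
\hat{\mathcal A}:=\Pi^\top P\mathcal A\Pi=\begin{bmatrix}AX+B\hat F&A\\\hat G&YA+\hat HC\end{bmatrix},
$$

$$
\hat{\mathcal B}:=\Pi^\top P\mathcal B=\begin{bmatrix}V_w^{1/2}&0\\YV_w^{1/2}&\hat HV_v^{1/2}\end{bmatrix},\qquad
\hat{\mathcal C}:=\mathcal C\Pi=\begin{bmatrix}Q^{1/2}CX&Q^{1/2}C\\R^{1/2}\hat F&0\end{bmatrix}.
$$

The certificate conditions become

$$
M>0,\qquad \hat{\mathcal A}^\top M^{-1}\hat{\mathcal A}+\hat{\mathcal C}^\top\hat{\mathcal C}<M,\qquad {\rm tr}(\hat{\mathcal B}^\top M^{-1}\hat{\mathcal B})+{\rm tr}(QV_v)<c .
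$$

By Schur complements, they define a convex set of $(X,Y,\hat G,\hat H,\hat F)$. On this set $Z=Y-X^{-1}>0$, and $(G,H,F)$ is recovered continuously. So $\mathcal N_c$ is path-connected.

c) Apply a) with $\dim\mathcal W=k-n_x$, and then shrink $G_2$ linearly to zero. By b), this joins $\mathsf K$ to a controller similar to $\mathsf K_1\oplus0$ with $\mathsf K_1\in\mathcal N_c$. Changing the sign of a decoupled state fixes $\mathsf K_1\oplus0$, so the similarity can be given a positive determinant. It is then joined to the identity by a path of similarities. Since $\mathcal N_c$ is path-connected, the claim follows. ∎

## Appendix D. Proof of Lemma 4

In steady state $s=\mathsf Y(\lambda)\nu$ for a stable, strictly causal $\mathsf Y$. By (3),

$$
J-J_\star=\|\bar R^{1/2}\mathsf Y\bar V^{1/2}\|_{H_2}^2. \tag{14}
$$

We also have

$$
\hat x=\lambda\big(I-\lambda(A+BF_\star)\big)^{-1}(Bs+H_\star\nu),\qquad u=F_\star\hat x+s,\qquad y=C\hat x+\nu. \tag{15}
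$$

a) By (14), all coefficients of $\mathsf Y_i$ tend to zero. By (15), the maps from $\nu$ to $u$ and to $y$ converge coefficientwise to those of the LQG loop. The second map has constant term $I$. The controller is the first map times the inverse of the second, so it converges coefficientwise too.

b) Since $J=J\circ\kappa$ near $\mathsf K_K$, this controller is stationary with respect to $(G,H,F)$. Let $P=\mathcal A^\top P\mathcal A+\mathcal C^\top\mathcal C$, and let $\Sigma$ be the covariance of $(x,\xi)$. Observability of $(G,F)$ gives $P_{22}>0$. Controllability of $(G,H)$ and $V_v>0$ give $\Sigma_{22}>0$.

Put $T=-P_{22}^{-1}P_{21}$. The gradient with respect to $[G,H]$ is

$$
2P_{22}\,\mathbb E\Big[\big(\xi(t+1)-Tx(t+1)\big)\,[\xi^\top(t),\,y^\top(t)]\Big]=0. \tag{16}
$$

Multiplying by $[G,H]^\top$ gives $\Sigma_{22}=T\Sigma_{12}$. Hence $q=n_x$ and $T$ is invertible, so we may choose coordinates with $T=I$.

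Then (16) says that $\xi(t+1)=\mathbb E[x(t+1)\,|\,\xi(t),y(t)]$, and therefore $\xi(t)=\mathbb E[x(t)\,|\,\xi(t)]$. The vector $(\xi(t),y(t))$ has nonsingular covariance. The Kalman update formula now shows that $G=A+BF-HC$, and that the covariance of $x-\xi$ solves the filter Riccati equation with gain $H$. Closed-loop stability gives $H=H_\star$.

On the family $(A+BF-H_\star C,H_\star,F)$, the cost is an LQR cost plus a constant. Its gradient is $2\big((R+B^\top P_FB)F+B^\top P_FA\big)\Sigma_{22}$, where $P_F$ is the value matrix of $F$. This vanishes only at $F=F_\star$.

c) By b), we may assume that $\mathsf K_K$ is uncontrollable. It is a local minimizer among controllers of order $q$. In suitable coordinates,

$$
G=\begin{bmatrix}G_1&G_{12}\\0&G_2\end{bmatrix},\qquad H=\begin{bmatrix}H_1\\0\end{bmatrix},\qquad F=[F_1,F_2].
$$

The cost does not depend on $(F_2,G_{12},G_2)$. So all nearby choices of these blocks give local minimizers, and hence stationary points. The gradient is rational, so it vanishes for all $F_2$ and $G_{12}$ and all Schur stable $G_2$.

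Take $G_2=\mu I$ with $|\mu|<1$, and perturb the zero blocks of $H$ and $G$. This adds a feedback $\Delta=\Delta_0\lambda/(1-\mu\lambda)$ from $(y,\xi_1)$ to $(u,\xi_1(t+1))$, where $\Delta_0$ can be any rank-one matrix. To first order, $\mathsf Y$ changes by $\mathsf U\Delta\mathsf V$. Here $\mathsf V$ is the closed-loop map from $\nu$ to $(y,\xi_1)$, and $\mathsf U$ is the map from additive terms in $(u,\xi_1(t+1))$ to $s$. These $\Delta$ span a dense subspace of the strictly causal $H_2$ functions. Thus

$$
\langle\bar R\,\mathsf Y\bar V,\ \mathsf U\Delta\mathsf V\rangle_{H_2}=0 \tag{17}
$$

for every stable, strictly causal $\Delta$.

The Kalman filter recovers $\nu$ from $(y,F_1\xi_1)$, so $\mathsf V$ has a stable causal left inverse $\mathsf V^-$. The map $\mathsf U$ has a stable causal right inverse $\mathsf U^-$. Indeed, given $s$, compute $\hat x$ from (15) with $\nu=0$, and inject $(F_\star\hat x+s,\,-H_1C\hat x)$. This keeps $\xi_1=0$ and produces $s$. Taking $\Delta=\mathsf U^-\mathsf Y\mathsf V^-$ in (17) and using (14) gives $J=J_\star$. ∎

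## Appendix E. Proof of Lemma 5

The relations of $(G,F)$ form an $\mathbb R[\mathsf z]$-module, which has rank $n_u$ by the Cayley–Hamilton theorem. It has a row-reduced basis $b_1,\dots,b_{n_u}$, that is, a basis with independent leading coefficients [15]. Let the degrees be $\ell_1\le\dots\le\ell_{n_u}$. For Laurent polynomials $p_i$, independence of the leading coefficients gives

$$
\deg\sum_i p_ib_i=\max_i(\deg p_i+\ell_i). \tag{18}
$$

If exactly $k$ of the degrees are below $L$, the corank is therefore $d=\sum_{i\le k}(L-\ell_i)\ge k$.

We claim that the rows $[r^{(i)}_{j+1},b_{i,j}]$ of all the $b_i$ are jointly independent. Suppose that $\sum_i\sum_{j=1}^{\ell_i}c_{ij}r_j^{(i)}=0$, and put $c_i=\sum_jc_{ij}\mathsf z^{-j}$. Then the polynomial part of $\sum_ic_ib_i$ is a relation, so it equals $\sum_ip_ib_i$ for some polynomials $p_i$. By (18), $\deg(c_i-p_i)<-\ell_i$, which forces $c_i=0$. Thus the rows with $j<\ell_i$ have independent first components. The remaining rows are $[0,b_{i,\ell_i}]$, and these are independent. This proves the claim.

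a) If $d=1$, the relations of degree below $L$ are the scalar multiples of $b_1$, and the nonzero ones are regular. The adjugate of $\mathcal O_L$ has rank one. Hence $d\tau$ is a nonzero multiple of $dr_0\,v$, where $v$ spans $\ker\mathcal O_L$. Since (10) is onto, $d\tau\ne0$.

b) Fix $\ell_1,\dots,\ell_k<L$. Consider all tuples $(G,F,b_1,\dots,b_k)$ in which the $b_i$ are relations of these degrees with jointly independent rows. The $b_i$ and the $r^{(i)}_j$, $1\le j\le\ell_i$, account for $n_u\sum(\ell_i+1)+q\sum\ell_i$ parameters. Given them, (9) imposes $q\sum(\ell_i+1)$ independent linear conditions on $(G,F)$. The tuples thus have dimension at most

$$
N+n_u\sum_{i\le k}(\ell_i+1)-qk=N-n_u(d-k).
$$

Now take a pair whose degrees below $L$ are $\ell_1,\dots,\ell_k$. Its admissible $(b_1,\dots,b_k)$ form a nonempty open subset of a linear space of dimension

$$
\sum_{i,j\le k}\max(\ell_i-\ell_j+1,\,0)\ge k^2 .
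$$

So these pairs have codimension at least $n_u(d-k)+k^2$. If $k\ge2$, this is at least $d+2$. If $k=1$, it equals $n_u(d-1)+1$, which is at least $d+1$, and at least $d+2$ when $n_u\ge3$.

c) A singular pair lifts to $(G,F,b_1)\in\mathcal Z$. Over a pair of corank $d$, the relation $a$ ranges over at most $d$ dimensions. By b), the triples of corank at least two have dimension at most $N-1$, so their complement is dense in $\mathcal Z$. ∎

## Appendix F. Proof of Theorem 1

By Lemma 1, the gain $\kappa(\mathsf K_{\rm LQG})$ attains $J_\star$. The matrix $\mathcal O_L(G,F)\mathcal R_{n_x}(G,H)$ consists of Markov parameters. It has rank $n_x$ for $\mathsf K_{\rm LQG}$, and smaller rank for every singular controller. Lemma 4a) therefore gives $J_{\rm sing}>J_\star$.

Let $\mathcal S=\mathcal S^{n_x}_{J_{\rm red}}$. Every $J_{\rm red}$-certificate of a controller in $\mathcal S$ has invertible $P_{12}$. Otherwise Lemma 3a) would give a controller of order $n_x-1$ with cost below $J_{\rm red}$. The certificates of a fixed controller form a convex set, and each remains valid for nearby controllers. Hence ${\rm sign}\det P_{12}$ is a well-defined, locally constant function on $\mathcal S$.

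For nonsingular $\mathsf K\in\mathcal S$, put

$$
\chi(\mathsf K):={\rm sign}\big(\tau(\mathsf K)\det P_{12}\big).
$$

A similarity $T$ multiplies both factors by $\det T$, so $\chi$ is invariant. The set $\mathcal N_{J_{\rm sing}}$ is connected and contains no singular controller. By Lemma 3b), $\chi$ therefore takes a single value $\chi_\star$ on all controllers in $\mathcal S$ with cost below $J_{\rm sing}$. Define

$$
\mathbb V:=\{K\in\mathbb K_{<J_{\rm red}}:\ \chi(\mathsf K_K)=-\chi_\star\}.
$$

This set is open and closed in $\mathbb K_{<J_{\rm red}}$, and $J\ge J_{\rm sing}$ on it.

Let $J_{\rm sing}<c<J_{\rm red}$. By Lemma 5c), the set $\mathcal S^{n_x}_c$ contains a controller of corank one. Near it, $\tau$ takes both signs by Lemma 5a), while ${\rm sign}\det P_{12}$ is constant. So some controller in $\mathcal S_c^{n_x}$ has $\chi=-\chi_\star$, and its gain lies in $\mathbb V$. Thus $\inf_{\mathbb V}J=J_{\rm sing}$.

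Every gain in $\mathbb V$ has a controllable realization, since its cost is below $J_{\rm red}$. By Lemma 4b), it is not stationary. ∎

## Appendix G. Proof of Theorem 2

### G.1. Part a)

Let $n=n_x$. Discarding a null set, assume that $A,B,C$ are invertible, $A$ has distinct eigenvalues, and $V_w>0$. Then $F_\star$, $H_\star$ and $W$ are invertible. The plant and $\mathsf K_{\rm LQG}$ are $1$-step observable, and $\mathsf K_{\rm LQG}$ is minimal. It remains to prove (11).

**[Step 1]:** A controller is singular exactly when ${\rm im}\,F$ lies in a hyperplane $\mathcal U$. The plant remains stabilizable with $u\in\mathcal U$ for generic $\mathcal U$. For each such hyperplane, let $P_{\mathcal U}$ and $F_{\mathcal U}$ be the constrained LQR solution and gain. The gain has rank $n-1$. By (3),

$$
J_{\rm sing}=\inf_{\mathcal U}{\rm tr}(P_{\mathcal U}W)+{\rm tr}(Q\bar V)<\infty. \tag{19}
$$

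We show that if (11) fails, then for some minimizer $\mathcal U$ in (19) the line $\ker F_{\mathcal U}$ is invariant under $A_o:=A-H_\star C$.

Take controllers of order $n-1$ with costs tending to $J_{\rm sing}$, and hyperplanes $\mathcal U_i$ containing their input directions. Then $(\mathcal U_i)$ is a minimizing sequence in (19). Since $W>0$ and $F_{\mathcal U_i}^\top RF_{\mathcal U_i}\le P_{\mathcal U_i}$, a subsequence of $(\mathcal U_i,P_{\mathcal U_i},F_{\mathcal U_i})$ converges. The limiting Lyapunov equation and $C^\top QC>0$ show that the limiting gain is stabilizing. So the limit $\mathcal U$ is a minimizer.

Apply Lemma 4a) to the constrained problems, using convergent bases of the $\mathcal U_i$. It shows that the transfer function of $(A_o+BF_{\mathcal U},H_\star,F_{\mathcal U})$ has McMillan degree below $n$. Since $H_\star$ is invertible, this controller is unobservable. Its unobservable subspace is the line $\ker F_{\mathcal U}$, which is therefore invariant under $A_o$.

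**[Step 2]:** Fix $(A,B,C,Q,R)$. We use $(S,W)$ as coordinates for the noise data, through the rational formulas

$$
V_w=S-ASA^\top+W,\qquad V_v=CSA^\top W^{-1}ASC^\top-CSC^\top .
$$

In these coordinates, $A_o=A-WA^{-\top}S^{-1}$.

The infimum in (19) is a finite concave function of $W$ alone, so it is differentiable for almost every $W$. At such $W$, every minimizing $P_{\mathcal U}$ equals the gradient. By the Riccati equation,

$$
\ker F_{\mathcal U}=\ker\big(A^\top P_{\mathcal U}A+C^\top QC-P_{\mathcal U}\big),
$$

so all minimizers give the same line $\mathbb Rx$, independent of $S$. The condition $A_ox\in\mathbb Rx$ confines $S^{-1}x$ to an affine line. Since $n\ge2$, this holds only for a null set of $S$. Fubini's theorem completes the proof.

### G.2. Part b)

For every $k\ge1$, some stable minimal single-loop plant of order $k$ has a minimal LQG controller. Take $A={\rm diag}(a_i)$ with distinct $a_i\in(0,1)$, $B=C^\top=[1,\dots,1]^\top$, $R=V_v=1$, $Q=t$ and $V_w=tI$. As $t\to0$, the controller's state matrix tends to $A$. The entries of $H_\star/t$ tend to $a_i/(1-a_i^2)$, and those of $F_\star/t$ tend to $-a_i\sum_j(1-a_ia_j)^{-1}$. All are nonzero, so the controller is minimal for small $t$.

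Consider the data with $n_x=n_uL$, $n_y=n_u$, Schur stable $A$ and $V_w>0$. They form a connected open set. A direct sum of $n_u$ of the above loops, each of order $L$, satisfies

$$
\tau(\mathsf K_{\rm LQG})\det\mathcal O_L(A,C)\ne0. \tag{20}
$$

By analyticity, (20) holds on an open dense subset.

Next take a direct sum of loops of orders $L+1,L,\dots,L,L-1$. A loop of order zero is a zero column of $B$ and a zero row of $C$. The LQG controller $\mathsf K_0$ of this plant is minimal and has corank one.

By Lemma 4a), there are $\delta>0$ and a neighborhood of these data on which $J_{\rm red}\ge J_\star+\delta$. On a smaller neighborhood, $\mathsf K_{\rm LQG}$ is minimal and $J(\mathsf K_0)<J_\star+\delta$. Since $\mathsf K_0$ is singular, (11) holds there. Intersecting with (20) proves b).

### G.3. Part c)

Take a plant from b), and add $n_x-n_uL$ outputs that consist of independent measurement noise, with a block-diagonal weight. Setting the corresponding columns of $H$ to zero preserves $(G,F)$ and stability, and does not increase the cost. Hence $J_\star$, $J_{\rm sing}$ and $J_{\rm red}$ all shift by the same constant, and Theorem 1 still applies.

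Finally, let each new output measure a new state $x'$ with $x'(t+1)=0$. This changes neither $\mathbb K$, nor $J$, nor the minimal LQG controller. The plant now has $n_x$ states and is $L$-step observable. ∎

## Appendix H. Proof of Theorem 3

Under (12) we have $q\ge n_x$. For $c>J_\star$, the open set $\mathcal S:=\mathcal S_c^q$ contains $\mathsf K_{\rm LQG}$, padded with decoupled states if necessary. Since $\tau$ is a nonzero polynomial, $\mathcal S$ contains nonsingular controllers. By Lemma 1, $\kappa$ maps them onto $\mathbb K_{<c}$, which is therefore nonempty.

### H.1. Connectedness for $n_u\ge3$ and $(n_u-1)L\ge n_x$

For nonsingular $\mathsf K\in\mathcal S$, let $\Lambda(\mathsf K)$ be the component of $\mathbb K_{<c}$ that contains $\kappa(\mathsf K)$. The label $\Lambda$ is locally constant and invariant under similarity. We show that it takes only one value.

**[Step 1]: One-sided labels.** Let $\mathsf K\in\mathcal S$ have corank one. By Lemma 5a), it has a neighborhood in $\mathcal S$ that $\{\tau=0\}$ divides into two connected halves. Let $\Lambda_+(\mathsf K)$ and $\Lambda_-(\mathsf K)$ be the labels of the halves $\tau>0$ and $\tau<0$. Both are locally constant on the controllers of corank one. A similarity with $\det T<0$ reverses the sign of $\tau$, so

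$$
\Lambda_+(T\cdot\mathsf K)=\Lambda_-(\mathsf K). \tag{21}
$$

**[Step 2]: A singular segment to the mirror image.** Let $a$ be a nonzero relation of $\mathsf K$, of degree $e\le L-1$, with vectors $r_1,\dots,r_e$. Let $P$ be a $c$-certificate. Since $q\ge n_x+L$, there is $b\ne0$ with

$$
P_{12}b=0,\qquad r_jb=0\quad(1\le j\le e).
$$

Let $T$ be the reflection of Lemma 3a) for $\mathcal W=\mathbb Rb$. Then $\det T=-1$. Also $r_jT=r_jT^{-1}=r_j$ for all $j$, because the range of $T-I$ is $\mathbb Rb$. Consequently,

$$
r_{j+1}T^{-1}GT+a_jFT=(r_{j+1}G+a_jF)T=r_j .
$$

So $T\cdot\mathsf K$ satisfies (9) with the same $a$ and the same $r_j$. These equations are affine in $(G,F)$, so they hold on the whole segment from $\mathsf K$ to $T\cdot\mathsf K$. Thus $a$ is a regular relation along the segment. By Lemma 3a), the segment lies in $\mathcal S$.

**[Step 3]: The two sides agree.** Consider the manifold

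$$
\mathcal M:=\{(\mathsf K',a'):\ \mathsf K'=(G',H',F')\in\mathcal S,\ (G',F',a')\in\mathcal Z\}.
$$

By Step 2, the points $(\mathsf K,a)$ and $(T\cdot\mathsf K,a)$ lie in one component of $\mathcal M$.

Over a pair of corank $d$, the relation ranges over at most $d$ dimensions. Since $n_u\ge3$, Lemma 5b) shows that the points of corank at least two form a closed semialgebraic subset of $\mathcal M$ of codimension at least two. We can therefore join $(\mathsf K,a)$ to $(T\cdot\mathsf K,a)$ in $\mathcal M$ through controllers of corank one. The label $\Lambda_+$ is constant along this path. With (21), we obtain

$$
\Lambda_+(\mathsf K)=\Lambda_+(T\cdot\mathsf K)=\Lambda_-(\mathsf K).
$$

**[Step 4]: Conclusion.** By Step 3, $\Lambda$ extends to a locally constant function on the controllers in $\mathcal S$ of corank at most one. The set $\mathcal S$ is connected by Lemma 3c). By Lemma 5b), it stays connected when the controllers of higher corank are removed. Hence $\Lambda$ is constant. The open set $\mathbb K_{<c}$ is connected, and thus path-connected.

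### H.2. Connectedness for $L\ge n_x$

This case covers $n_u\le2$. We reduce it to state feedback by filtering all signals with a scalar polynomial, an idea related to the implicit ARX models of adaptive control [16].

Let $A_o=A-H_\star C$ and $f=\det(I-\lambda A_o)$, and put

$$
\mathsf a=fI-\lambda C\,{\rm adj}(I-\lambda A_o)H_\star,\qquad \mathsf b=\lambda C\,{\rm adj}(I-\lambda A_o)B .
$$

These polynomials have degree at most $n_x\le L$, with $\mathsf a(0)=I$ and $\mathsf b(0)=0$. The Kalman filter gives $\mathsf ay-\mathsf bu=f\nu$. Together with (4),

$$
\mathsf M_K\begin{bmatrix}u\\y\end{bmatrix}=\begin{bmatrix}0\\f\nu\end{bmatrix},\qquad
\mathsf M_K:=\begin{bmatrix}I-\sum_iK_i^u\lambda^i&-\sum_iK_i^y\lambda^i\\-\mathsf b&\mathsf a\end{bmatrix}.
$$

We have $\det\mathsf a=f^{n_y-1}\det(I-\lambda A)$, and $\mathsf a^{-1}\mathsf b$ is the plant transfer function. A Schur complement then gives $\det\mathsf M_K=f^{n_y-1}\det(I-\lambda\mathcal A)$.

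Consider the auxiliary plant $\mathsf a\tilde y=\mathsf b\tilde u+\nu$. Its IOH $\tilde z$ is a state vector:

$$
\tilde z(t+1)=\tilde A\tilde z(t)+\tilde B\tilde u(t)+\tilde E\nu(t).
$$

The matrix $\tilde A+\tilde BK$ is a block companion matrix of $\mathsf M_K$. Since $f$ has no zero in the closed unit disk, it is Schur stable exactly when $K\in\mathbb K$.

Under $\tilde u=K\tilde z$, we have $(u,y)=f(\lambda)(\tilde u,\tilde y)$ in steady state. Since $\deg f\le L$, this is a fixed linear function of $(\tilde z(t),\tilde u(t),\nu(t))$. So there are matrices $\tilde C,\tilde D$ and a constant $c_0$, all independent of $K$, with

$$
J(K)=c_0+\mathbb E\|(\tilde C+\tilde DK)\tilde z\|^2 .
$$

Therefore $\mathbb K_{<c}$ is the image under $K=YX^{-1}$ of the set of $(X,Y)$ with $X>0$ and

$$
(\tilde AX+\tilde BY)X^{-1}(\tilde AX+\tilde BY)^\top+\tilde E\bar V\tilde E^\top<X,
$$

$$
c_0+{\rm tr}\big((\tilde CX+\tilde DY)X^{-1}(\tilde CX+\tilde DY)^\top\big)<c .
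$$

This set is convex, which completes the proof of a).

### H.3. Strictly Decreasing Paths

By Hardt's theorem, there are levels $J_\star=c_0<c_1<\dots<c_k=\infty$ such that $J$ is a trivial fibration over each $(c_j,c_{j+1})$.

A suboptimal gain is not a local minimizer, by Lemma 4c). Curve selection therefore gives a strictly decreasing arc from it to a gain $K_1$ whose cost lies in one of these intervals $(c_j,c_{j+1})$. If $j=0$ and $J_\star$ is not attained, we follow the trivialization downward and are done.

Otherwise some gain has cost at most $c_j$. By a), a polygonal path in $\mathbb K_{<c_{j+1}}$ joins $K_1$ to that gain. Stop the path at its first point $K_2$ of cost $c_j$. The cost is piecewise rational along the path, so it strictly decreases on a final piece. We can let this piece start at a gain $K'$ with $J(K')<J(K_1)$.

The gains $K_1$ and $K'$ lie in one component of $\{c_j<J<c_{j+1}\}$. This component is the product of the interval and a path-connected fiber. Hence a strictly decreasing path joins $K_1$ to $K'$, and it continues to $K_2$. Repeating the construction from $K_2$ at most $j$ times proves b). ∎

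## Appendix I. Proof of Corollary 1

Fix $c$ with $J(K_0)<c<J_{\rm red}$, and let $\epsilon$ satisfy $J^\epsilon(K_0)\le c$. The set $\{J^\epsilon\le J^\epsilon(K_0)\}$ is compact by Lemma 2. By the descent lemma, as in [1, proof of Theorem 2], each segment from $K_i$ to $K_{i+1}$ stays in this set, and $\nabla J^\epsilon(K_i)\to0$. The set is contained in $\mathbb K_{<J_{\rm red}}$, so the iterates stay in $\mathbb V$. This proves the first claim.

We next show that $\mathbb E_\beta:=\{K\in\mathbb K:\|\nabla\gamma_K\|_F\le\beta\}$ is compact for every $\beta$. By Lemma 2, it suffices to bound $\gamma_K$ on this set. If $\gamma_K$ were unbounded there, curve selection would give a $C^1$ semialgebraic curve $K(t)\in\mathbb E_\beta$, $t\ge t_0$, with monotone entries and $\gamma_{K(t)}=t$. Since $\sigma_{\min}(R)\|K(t)\|_F^2\le t$, we would have

$$
t-t_0\le\beta\sum_{i,j}|K_{ij}(t)-K_{ij}(t_0)|=\mathcal O(\sqrt t),
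$$

which is impossible.

Suppose that (13) fails. Then there are $\beta$, a sequence $\epsilon_k\to0$ and accumulation points $\overline K_k$ of the corresponding runs with $\|\nabla J(\overline K_k)\|_F\le\beta\epsilon_k$. These points lie in $\mathbb V$, have cost at most $c$, and satisfy $\nabla J(\overline K_k)=-\epsilon_k\nabla\gamma_{\overline K_k}$. So they lie in $\mathbb E_\beta$, and a subsequence converges to a stationary point of $J$ in $\mathbb V$. This contradicts Theorem 1. ∎

## Appendix J. Proof of Corollary 2

The sets $\mathbb D_\epsilon:=\{J^\epsilon\le c\}$ are compact and grow as $\epsilon$ decreases. Their union is $\mathbb K_{<c}$. By Hardt's theorem, the family is trivial over some interval $(0,\epsilon_1]$. Following the trivialization, each point of $\mathbb D_\epsilon$ with $\epsilon\le\epsilon_1$ is joined to $\mathbb D_{\epsilon_1}$. The path stays in $\mathbb D_\epsilon$, because the sets are nested.

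By Theorem 3, $\mathbb K_{<c}$ is open and connected. Its compact subset $\mathbb D_{\epsilon_1}$ therefore lies in a compact path-connected subset of it. On this larger subset, $\gamma_K$ is bounded and $\max J<c$. Hence the subset lies in $\mathbb D_\epsilon$ for all sufficiently small $\epsilon$, and $\mathbb D_\epsilon$ is then path-connected. ∎
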